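# A Short Proof of the Minimax Estimation Theorem for Periodically Correlated Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dubovets'ka and Moklyachuk found the minimax error and the least favorable sequence for linear estimation of $A\zeta=\int_0^\infty a(t)\zeta(t)\,dt$ from the past of a periodically correlated process. We give a short, self-contained proof of their theorem. As in their argument, the admissible class consists of the vector stationary sequences of periods with bounded mean energy. We assume only that the $L_2$ norms of $a$ over successive periods are summable. The minimax estimate comes from a linear recursion, and its optimality follows from one quadratic identity and an averaging step.

**Keywords.** Periodically correlated process, minimax estimate, saddle point, Hankel operator, least favorable sequence.

## 1. Introduction

The treatment of extrapolation as a game goes back to Grenander [1], and its development for stationary sequences is surveyed by Moklyachuk [2]. Dubovets'ka and Moklyachuk [3] obtained the saddle point theorem for the periodically correlated processes of Gladyshev [4]. Luz and Moklyachuk [5] gave a version for periodically correlated increments. The proof in [3] uses operator spectral densities, the canonical moving average representation and a vector Carathéodory–Fejér theorem, and then passes from finite to infinite horizon.

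A known way to handle the extremal problem in that proof is the theorem of Nehari [6], in the vector form due to Page [7]. That theorem then carries the difficulty. Its usual proofs rest on factorization in Hardy spaces, on commutant lifting, or on the step-by-step extension of a Hankel matrix due to Adamyan, Arov and Krein [8, 9]. In the last method each step is an operator completion problem, usually solved by Parrott's theorem [10]; see Lacey [11]. Plonka and Pototskaia [12] treat scalar Hankel matrices of finite rank by linear algebra and Fourier analysis.

The closest work to ours is [8, 9]. We take from it the idea of extending a Hankel matrix one entry at a time, and our recursion (3) is the coefficient form of its formula for the extremal function in terms of a maximizing vector. Similar recursions extend singular moment matrices [13]. The simplification is that the recursion can be justified directly, by identity (5), without first proving that an extension exists. An average over time then turns the matrix bound into the error bound. Thus the proof needs no completion theorem, function theory, spectral representation or Wold decomposition.

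Section 2 fixes the setting and Section 3 contains the whole proof. Section 4 adds a property of the estimate that is not asserted in [3].

## 2. Periodically correlated processes and the associated stationary sequences

Let $H=L_2(\Omega,\mathcal F,\mathbb P)$ be infinite-dimensional. A centered process $\zeta:\mathbb R\to H$ is periodically correlated with period $T$ if $E\zeta(t)\overline{\zeta(u)}$ is unchanged when $T$ is added to both $t$ and $u$. Fix an orthonormal basis $\{e_k\}_{k\ge1}$ of $L_2[0,T)$ and put
$$\zeta_{kj}=\int_0^T\zeta(u+jT)\overline{e_k(u)}\,du,\qquad a_{kj}=\int_0^Ta(u+jT)e_k(u)\,du .$$
The columns $\zeta_j=(\zeta_{kj})_{k\ge1}$ form a stationary sequence: $E\zeta_{kl}\overline{\zeta_{nj}}$ depends only on $k$, $n$ and $l-j$. With $a_j=(a_{kj})_{k\ge1}\in\ell_2$, the functional becomes
$$A\zeta=\sum_{j\ge0}a_j^\top\zeta_j .$$

**Definition 1.** The class $\mathbf Y$ consists of all centered stationary sequences $\zeta=(\zeta_j)_{j\in\mathbb Z}$ of random vectors in $\ell_2$ with $E\|\zeta_j\|^2\le P$.

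For $\zeta\in\mathbf Y$ and $c\in\ell_2$, the Cauchy–Schwarz inequality gives
$$\|c^\top\zeta_j\|_H\le\sqrt P\,\|c\|.\tag{1}$$

*Remark.* This is the class over which the proofs in [3] optimize and in which its least favorable sequence lies. That paper first introduces $\mathbf Y$ through mean square continuous processes with $E|\zeta(t)|^2\le P/T$. Such processes generate sequences in our class, but the theorem fails if either restriction is kept literally. For example, let $a$ be the indicator of $[0,T/2)$, so that the asserted value is $PT/2$. By the equality case of Cauchy–Schwarz, the zero estimate has a smaller error unless $\zeta(t)=\xi a(t)$ a.e. on $[0,T)$ with $E|\xi|^2=2P/T$. Such a process violates both restrictions.

**Definition 2.** A finite estimate is a map $\zeta\mapsto\sum_{j=-n}^{-1}c_j^\top\zeta_j$ from $\mathbf Y$ to $H$, where the $c_j\in\ell_2$ do not depend on $\zeta$. The class $\Lambda$ of linear estimates is the closure of the finite estimates in the product space $H^{\mathbf Y}$, that is, under mean square convergence at every $\zeta$. The error of $\hat A\in\Lambda$ is $\Delta(\zeta,\hat A)=E|A\zeta-\hat A\zeta|^2$.

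Each value $\hat A\zeta$ lies in the closed span $H_\zeta(-1)$ of the observations $\zeta_{kj}$, $j<0$. Being a closed linear subspace, $\Lambda$ remains closed when each factor $H$ carries its weak topology.

## 3. Minimax estimation of the functional

We assume that
$$\sum_{j\ge0}\|a_j\|<\infty.\tag{2}$$
The further condition $\sum(j+1)\|a_j\|^2<\infty$ of [3] is not needed.

Let $\mathcal U$ and $\mathcal V$ be the spaces of square summable sequences indexed by $0,1,\dots$, with terms in $\mathbb C$ and in $\ell_2$ respectively. On both spaces, $S$ denotes the isometric shift $S(x_0,x_1,\dots)=(0,x_0,x_1,\dots)$. The Hankel operator $\Gamma:\mathcal U\to\mathcal V$ and its adjoint are
$$(\Gamma u)_p=\sum_{s\ge0}a_{p+s}u_s,\qquad(\Gamma^*v)_s=\sum_{p\ge0}a_{p+s}^*v_p .$$
They satisfy $\Gamma S=S^*\Gamma$ and $\Gamma^*S=S^*\Gamma^*$. The $j$th antidiagonal of $\Gamma$ has finite rank and norm $\|a_j\|$, so $\Gamma$ is compact by (2).

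Put $\nu=\|\Gamma\|$. Then $\nu^2$ is the greatest eigenvalue of the compact self-adjoint operator $Q=\Gamma\Gamma^*$, whose blocks are
$$Q(p,q)=\sum_{s\ge0}a_{s+p}a_{s+q}^*,\qquad p,q\ge0 .$$

By compactness, $\Gamma$ attains its norm at some $h\ne0$. If $h=Su$, it also attains its norm at $u$, because
$$\|\Gamma u\|\ge\|S^*\Gamma u\|=\|\Gamma h\|=\nu\|u\|$$
(a standard observation, see [14, §3]). Deleting leading zeros and rescaling, we may therefore assume that $h_0=1$. Continue the coefficients to negative indices by the recursion
$$a_j=-\sum_{s\ge1}h_s\,a_{j+s},\qquad j=-1,-2,\dots\tag{3}$$
At each stage the terms already defined are summable. Hence each series converges, and each Hankel matrix $\Gamma_n=(a_{p+s-n})_{p,s\ge0}$ is a bounded operator from $\mathcal U$ to $\mathcal V$ with $\Gamma_nS=S^*\Gamma_n$.

**Lemma.** *For every $n\ge0$, the operator $\Gamma_n$ has norm $\nu$ and attains it at $h$.*

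*Proof.* This holds for $\Gamma_0=\Gamma$. Suppose it holds for $\Gamma_n$. Then $\Gamma_n^*\Gamma_nh=\nu^2h$, so for every $u\in\mathcal U$
$$\langle S\Gamma_nh,\Gamma_nu\rangle=\langle\Gamma_nh,\Gamma_nSu\rangle=\nu^2\langle h,Su\rangle.\tag{4}$$
Deleting either the first column or the first row of $\Gamma_{n+1}$ leaves $\Gamma_n$, and by (3) the first row annihilates $h$. Thus
$$\Gamma_{n+1}Su=\Gamma_nu,\qquad\Gamma_{n+1}h=S\Gamma_nh .$$
Since $h_0=1$, every $x\in\mathcal U$ can be written as $x=ch+Su$, and then $\Gamma_{n+1}x=cS\Gamma_nh+\Gamma_nu$. Expand $\nu^2\|x\|^2$ and $\|\Gamma_{n+1}x\|^2$. The terms in $|c|^2$ agree by hypothesis, and the cross terms agree by (4). What remains is
$$\nu^2\|x\|^2-\|\Gamma_{n+1}x\|^2=\nu^2\|u\|^2-\|\Gamma_nu\|^2.\tag{5}$$
The right side is nonnegative, and it vanishes for $x=h$, where $u=0$. ∎

**Theorem 1** (Theorem 2 of [3]). *Under condition (2), the error $\Delta$ has a saddle point on $\mathbf Y\times\Lambda$, and*
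$$\min_{\hat A\in\Lambda}\max_{\zeta\in\mathbf Y}\Delta(\zeta,\hat A)=\max_{\zeta\in\mathbf Y}\min_{\hat A\in\Lambda}\Delta(\zeta,\hat A)=P\nu^2 .$$
*A least favorable sequence is the one-sided moving average*
$$\zeta^0_j=\sum_{s\le j}\sum_{m=1}^Mg_m(j-s)\,\varepsilon_m(s).\tag{6}$$
*Here $1\le M\le\infty$, the variables $\varepsilon_m(s)$ are centered and orthonormal, and $g_m\in\mathcal V$ are any vectors with $Q\bar g_m=\nu^2\bar g_m$ and $\sum_m\|g_m\|^2=P$.*

As usual, the inner extrema mean supremum and infimum, and they are attained at the saddle point. The complex conjugation of $g_m$ also occurs in the proof in [3].

*Proof.* **Upper bound.** Let $\zeta\in\mathbf Y$. By the Lemma, $\|\Gamma_n^*v\|\le\nu\|v\|$. Applying this at each sample point to $v=(\bar\zeta_0,\dots,\bar\zeta_n,0,\dots)$ gives
$$\sum_{s=0}^n\Big|\sum_{p=0}^na_{p+s-n}^\top\zeta_p\Big|^2\le\nu^2\sum_{p=0}^n\|\zeta_p\|^2 .$$
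By stationarity, the $s$th inner sum has the same second moment as $X_s=\sum_{j=s-n}^sa_j^\top\zeta_j$. Taking expectations and using convexity, we get
$$E\Big|\frac1{n+1}\sum_{s=0}^nX_s\Big|^2\le\frac1{n+1}\sum_{s=0}^nE|X_s|^2\le P\nu^2.\tag{7}$$
The average on the left equals $\sum_jw_{nj}a_j^\top\zeta_j$, with Fejér's weights $w_{nj}=\max\{0,\,1-|j|/(n+1)\}$. Define the finite estimates
$$\hat A^{(n)}\zeta=-\sum_{j=-n}^{-1}w_{nj}\,a_j^\top\zeta_j .$$
Then $A\zeta-\hat A^{(n)}\zeta$ is that average plus $\sum_{j\ge0}(1-w_{nj})a_j^\top\zeta_j$. By (1) and (7),
$$\|A\zeta-\hat A^{(n)}\zeta\|_H\le\sqrt P\,(\nu+\delta_n),\qquad\delta_n=\sum_{j\ge0}(1-w_{nj})\|a_j\|,\tag{8}$$
and $\delta_n\to0$ by (2).

By (1), (2) and (8), all the values $\hat A^{(n)}\zeta$ lie in one closed ball of $H$. This ball is weakly compact, so by Tychonoff's theorem the sequence $\hat A^{(n)}$ has a weak cluster point $\hat A^0\in\Lambda$. Since closed balls are weakly closed, (8) yields
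$$\Delta(\zeta,\hat A^0)\le P\nu^2\qquad\text{for all }\zeta\in\mathbf Y.\tag{9}$$

**Lower bound.** The sequence (6) is stationary with $E\|\zeta_j^0\|^2=P$, so it belongs to $\mathbf Y$. For $s\ge0$, the variable $\varepsilon_m(s)$ is orthogonal to $H_{\zeta^0}(-1)$. Hence for every $\hat A\in\Lambda$,
$$E\big(A\zeta^0-\hat A\zeta^0\big)\overline{\varepsilon_m(s)}=\sum_{p\ge0}a_{p+s}^\top g_m(p)=\overline{(\Gamma^*\bar g_m)_s}\,.$$
Bessel's inequality gives
$$\Delta(\zeta^0,\hat A)\ge\sum_m\|\Gamma^*\bar g_m\|^2=\sum_m\langle Q\bar g_m,\bar g_m\rangle=P\nu^2.\tag{10}$$
By (9) and (10), the pair $(\zeta^0,\hat A^0)$ is a saddle point with value $P\nu^2$. ∎

**Corollary** (Theorem 1 of [3]). *Let $a_0,\dots,a_N\in\ell_2$. The error of estimating $A_N\zeta=\sum_{j=0}^Na_j^\top\zeta_j$ has a saddle point on $\mathbf Y\times\Lambda$ with value $P\nu_N^2$, where $\nu_N^2$ is the greatest eigenvalue of the operator with blocks*
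$$Q_N(p,q)=\sum_{s=0}^{\min(N-p,N-q)}a_{s+p}a_{s+q}^*,\qquad0\le p,q\le N .$$
*The moving average of order $N$ formed as in (6) from the corresponding eigenvectors is least favorable.*

*Proof.* Take $a_j=0$ for $j>N$ in Theorem 1. Then $Q=Q_N\oplus0$. ∎

## 4. Series form of the minimax estimate

The theorems of [3] are now proved. As a supplement, we show that the minimax estimate can be written as an absolutely convergent series. In the scalar case, the summability below is a classical result going back to [8]; see also [15, Ch. 7]. We use Wiener's lemma: if a function on the unit circle has an absolutely convergent Fourier series and no zeros, then its reciprocal has an absolutely convergent Fourier series.

**Theorem 2.** *Assume (2). Let $h$ have the least norm among the vectors of $\mathcal E=\ker(\nu^2I-\Gamma^*\Gamma)$ with $h_0=1$. Then the coefficients (3) satisfy $\sum_{j<0}\|a_j\|<\infty$, and*
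$$\hat A^0\zeta=-\sum_{j<0}a_j^\top\zeta_j\qquad\text{for all }\zeta\in\mathbf Y .$$

*Proof.* We may assume $\nu>0$. By (2), the matrices $\Gamma$ and $\Gamma^*$ preserve summability and send bounded sequences to sequences tending to zero. Their shift relations remain valid on bounded sequences.

*Step 1: every bounded solution of $\Gamma^*\Gamma u=\nu^2u$ is summable.* Put $r_s=\sum_{j\ge s}\|a_j\|$. The Hermitian matrix $B=\Gamma^*\Gamma$ satisfies $\sum_t|B_{st}|\le r_0r_s$. Choose $k$ with $r_0r_k<\nu^2$. Then $B'=(B_{st})_{s,t\ge k}$ has norm less than $\nu^2$ on both $\ell_\infty$ and $\ell_1$. The tail $u'=(u_s)_{s\ge k}$ solves $(\nu^2I-B')u'=f$, where $f_s=\sum_{t<k}B_{st}u_t$ is summable. The Neumann series gives $u'\in\ell_1$.

In particular, $h$ and $y=\Gamma h$ are summable. For $|z|=1$ put $h(z)=\sum h_sz^s$ and $y(z)=\sum y_pz^p$. For $n\ge0$ we have
$$\langle S^{*n}y,y\rangle=\langle\Gamma S^nh,\Gamma h\rangle=\nu^2\langle S^nh,h\rangle .$$
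Comparing Fourier coefficients gives $\|y(z)\|^2=\nu^2|h(\bar z)|^2$.

*Step 2: $h(z)$ has no zeros on the circle.* Suppose $h(w)=0$ with $|w|=1$. Then $y(\bar w)=0$, so the sequences
$$u_s=\bar w^s\sum_{t\le s}h_tw^t,\qquad v_p=w^p\sum_{q\le p}y_q\bar w^q$$
tend to zero. They satisfy $h=u-\bar wSu$ and $y=v-wSv$. Therefore
$$(I-\bar wS^*)(\Gamma u+wSv)=\Gamma h-y=0,$$
$$(I-wS^*)(\Gamma^*v+\nu^2\bar wSu)=\Gamma^*y-\nu^2h=0 .$$
A sequence annihilated by $I-\bar wS^*$ or $I-wS^*$ has terms of constant norm, so it vanishes if it tends to zero. Hence $\Gamma u=-wSv$ and $\Gamma^*v=-\nu^2\bar wSu$, which gives
$$\Gamma^*\Gamma u=-wS^*\Gamma^*v=\nu^2u .$$
By Step 1, $u\in\mathcal E$. The vector $u-h=\bar wSu$ lies in $\mathcal E$ and has initial term zero, so it is orthogonal to $h$ by minimality. Thus $\|u\|^2=\|h\|^2+\|u\|^2$, a contradiction.

*Step 3: summability.* Applying the Lemma to the first column of each $\Gamma_n$ gives $\sum_{j\in\mathbb Z}\|a_j\|^2\le\nu^2$. So $\Phi(z)=\sum_{j\in\mathbb Z}a_jz^j$ is square integrable. By (3) and the definition of $y$, we have $\Phi(z)h(\bar z)=y(z)$ a.e. By Step 2 and Wiener's lemma, the coefficients of $\Phi(z)=y(z)/h(\bar z)$ are summable. Then (1) shows that $\hat A^{(n)}\zeta$ converges in $H$ to the stated series, which therefore equals $\hat A^0\zeta$. ∎

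The lower bound (10) used only that $\hat A\zeta^0\in H_{\zeta^0}(-1)$. Consequently, Theorem 1 does not depend on the particular convention in Definition 2. It holds for every class of estimates with values in $H_\zeta(-1)$ that contains the series with summable coefficients.

## 5. Conclusions

For summable coefficients and the class of stationary sequences with $E\|\zeta_j\|^2\le P$, the minimax error is $P\|\Gamma\|^2$. The upper bound follows from identity (5) by averaging over time, and the lower bound is Bessel's inequality. One argument covers finite and infinite horizons, and regular and singular sequences. It also gives the coefficients of a minimax estimate through recursion (3).
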